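# The Prediction Dimension of a Decision Tree Is Its Size, Not Its Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many prediction targets are defined by a procedure applied to the label distribution, with no target loss behind them. Finocchiaro, Frongillo and Waggoner bound the dimension of convex surrogates for such targets using flats contained in level sets. When the procedure is a decision tree that compares expectations, their bound never exceeds the depth of the tree. We show that, for trees with independent comparisons, the optimal dimension is exactly the size of the tree, even with only two reports. Predicting the last token of greedy decoding on $T$ bits therefore requires dimension $2^T-1$, where flats certify at most $T$. The bound remains exponential if the decoder may follow any token of probability at least $\tau$, for every $\tau\gg(\log T)/T$, while one dimension suffices for $\tau\le 1/(2T)$.

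## 1 Introduction

A learner usually minimizes a convex surrogate loss and then applies a link to obtain a decision. The dimension of the surrogate is the number of outputs that the model must fit, so one wants the least dimension compatible with consistency.

Finocchiaro, Frongillo and Waggoner (2021), henceforth FFW, give a lower bound that needs no target loss. If a $d$-dimensional convex surrogate is consistent, then every distribution lies in a flat, cut out by $d$ linear equations, on which a single report is correct. We show that this bound can be improved exponentially on natural problems, and we find the exact answer for a large class of them.

**Decision trees in Quadrant 2.** FFW divide prediction problems into four quadrants. Quadrant 2 consists of discrete decisions given without a loss. Their example is a weather forecast computed by a tree with three leaves, and they point to other decision trees as further instances (FFW, Appendix E). They also observe that their results do not apply at the distribution where all three forecasts tie.

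Greedy decoding and top-down hierarchical classification are decision trees of this kind. Each inspects a few expectations, chosen adaptively from a very large collection. A flat only has to hold fixed the expectations that were inspected. We show that a convex surrogate must pay for all of them.

**Literature on prediction dimension.** For target losses, Ramaswamy and Agarwal (2016) introduce the feasible subspace bound. Zhang (2026a,b) applies it to the $F_1$ and Jaccard losses, obtaining an exponential bound for the latter. FFW recover the feasible subspace bound from flats, building also on Agarwal and Agarwal (2015). To our knowledge, flats are the only earlier general tool for Quadrant 2.

More is known for restricted surrogates. Finocchiaro et al. (2020) treat polyhedral embeddings. Nueve et al. (2024) show that a squared loss embedding $n$ labels in fewer than $n-1$ dimensions sometimes predicts a label of probability zero. Khurana et al. (2025) use continuity of minimizers to compare indirect elicitation with calibration for differentiable surrogates. In other settings, Chornomaz et al. (2024) use topology to bound the dimension of reductions to convex optimization, and Trauger and Tewari (2025) ask when greedy decoding minimizes a given target loss.

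**Contributions.** We replace a single flat by a convex set that contains all the flats of the surrogate through a distribution and behaves well under limits (Lemma 5). This gives two lower bound techniques (Theorems 6 and 7). They apply to all convex surrogates that are bounded below, including those that do not attain their minimum. Our main results are Theorems 8 and 10.

| Target | Flat bound at most | Optimal dimension |
|---|---|---|
| Reduced independent decision tree (Thm. 8) | depth | size |
| Last token of greedy decoding on $T$ bits (Cor. 9) | $T$ | $2^T-1$ |
| Last token of any $\tau$-likely string, $\tau$ fixed (Thm. 10) | $T$ | $\Omega(2^T/T)$ |
| Minimax cost, $k$ actions and $g$ criteria (Cor. 12) | $k+g-1$ | $kg$ |

The two middle rows have only two reports. A target loss with two reports always has a one-dimensional surrogate, which estimates the difference of the two expected losses. These gaps are thus particular to targets without a loss.

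## 2 Setting

Let $\mathcal Y$ be a finite label set, $\Delta$ its probability simplex, and $V=\{v\in\mathbb R^{\mathcal Y}:\sum_y v_y=0\}$. We suppress features and work with the conditional distribution $p\in\Delta$.

A *convex surrogate of dimension $d$* is a function $L:C\times\mathcal Y\to\mathbb R$, where $C\subseteq\mathbb R^d$ is nonempty and convex, and each $L(\cdot,y)$ is convex and bounded below. Its Bayes risk and regret are
$$G(p)=\inf_{u\in C}\mathbb E_pL(u,Y),\qquad R_L(u,p)=\mathbb E_pL(u,Y)-G(p).$$

### 2.1 Property elicitation and consistency

A *property* $\gamma$ assigns to each $p$ a nonempty set $\gamma(p)\subseteq\mathcal R$ of correct reports. Its level sets are $\gamma_r=\{p:r\in\gamma(p)\}$.

**Definition 1.** Let $\psi:C\to\mathcal R$ be a link.

- $(L,\psi)$ *indirectly elicits* $\gamma$ if, for every $p$, the expected loss has a minimizer and every minimizer $u$ has $\psi(u)\in\gamma(p)$.
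- For finite $\mathcal R$, the pair is *consistent at $p$* if $R_L(u_j,p)\to0$ implies $\psi(u_j)\in\gamma(p)$ for all large $j$. It is *consistent* if this holds at every $p$.

We say that $L$ *solves* $\gamma$ if, with some link, it indirectly elicits $\gamma$ or is consistent.

This notion of consistency is Definition 6 of FFW for feature distributions concentrated at a point. FFW require $C=\mathbb R^d$ and attained minima. They write $\mathrm{elic}_{\mathrm{cvx}}(\gamma)\le\mathrm{cons}_{\mathrm{cvx}}(\gamma)$ for the least dimensions that achieve indirect elicitation and consistency. Our lower bounds hold for every surrogate that solves $\gamma$, so they bound both quantities.

A *$d$-flat* is a nonempty set $\{q\in\Delta:\mathbb E_qf=0\}$ with $f:\mathcal Y\to\mathbb R^d$. To prove $\mathrm{elic}_{\mathrm{cvx}}(\gamma)>d$, Corollaries 12 and 13 of FFW need some $p$ and $r\in\gamma(p)$ for which no $d$-flat $F$ satisfies $p\in F\subseteq\gamma_r$. We say that *the flat bound is at most $h$* if such an $h$-flat exists for all $p$ and all $r\in\gamma(p)$.

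### 2.2 Decision trees

**Definition 2.** A *decision tree* is a finite rooted tree in which each internal node $\nu$ has $\deg\nu\ge2$ outgoing edges, each edge $e$ carries a score $a_e:\mathcal Y\to\mathbb R$, and each leaf carries a report. A leaf is *live* at $p$ if every edge on its path maximizes $\mathbb E_pa_e$ among its siblings. The tree computes the property $\gamma(p)=\{\text{reports of live leaves}\}$.

Every way of breaking ties is therefore accepted, which only strengthens lower bounds.

Fix one outgoing edge $e_0$ at each internal node. The functions $a_e-a_{e_0}$, for the other outgoing edges $e$, are the *comparisons* of that node. The *size* of the tree is the total number of comparisons,
$$s=\sum_\nu(\deg\nu-1)=\#\text{leaves}-1.$$
Its *depth* $h$ is the largest number of comparisons along one path. Since $\deg\nu\le 2^{\deg\nu-1}$, we always have $s\le2^h-1$.

**Definition 3.** A tree is *reduced* if every internal node has two different reports below it. It is *independent* if its comparisons are linearly independent and all have mean zero under some distribution $p_0$ of full support.

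Reducedness costs no generality. Replacing a constant subtree by a leaf preserves both $\gamma$ and independence.

**Proposition 4.** For every decision tree, the flat bound is at most $h$, and $\mathrm{cons}_{\mathrm{cvx}}(\gamma)\le s$.

*Proof.* Given $r\in\gamma(p)$, choose a live leaf with report $r$ and fix the means of the comparisons on its path. This defines an $h$-flat on which the leaf stays live.

For the second claim, estimate the means of all $s$ comparisons by squared loss, and link by running the tree on the estimates. Strict inequalities survive small errors, so accurate estimates lead to a live leaf. ∎

## 3 Consistency implies a convex set of invisible directions

The flat bound considers one flat at one distribution. To combine several flats, we use the directions along which the Bayes risk is affine:
$$K(p)=\{v\in V:\ p\pm v\in\Delta,\ \ G(p+v)+G(p-v)=2G(p)\}.$$
Parts (ii) and (iii) below are a form of FFW's Lemma 11, with duality in place of subgradients so that no minimizer is needed. Ramaswamy and Agarwal (2016) use approximate subgradients for the same purpose. The extra strength comes from part (i).

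**Lemma 5.** Let $L$ be a convex surrogate of dimension $d$.

(i) Each $K(p)$ is convex, symmetric and contains $0$. The graph $\{(p,v):v\in K(p)\}$ is compact.

(ii) For each $p$, there is a subspace $E\subseteq V$ of codimension at most $d$ with $\{v\in E:p\pm v\in\Delta\}\subseteq K(p)$.

(iii) If $L$ solves $\gamma$, then for each $p$ there is an $r$ with $p+K(p)\subseteq\gamma_r$.

*Proof.* (i) As an infimum of linear functions, $G$ is concave and upper semicontinuous. If $q\to p$, we can write $q=(1-t)p+tq'$ with $q'\in\Delta$ and $t\to0$. Then $G(q)\ge(1-t)G(p)+t\inf L$, so $G$ is continuous and the graph is compact. The set $K(p)$ consists of the maximizers of the even concave function $v\mapsto G(p+v)+G(p-v)$, which gives the rest.

(ii) We use Rockafellar (1970, Theorem 16.4): if the domains of finitely many proper convex functions share a relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Apply this at $0$ to the functions $p_yL(\cdot,y)$ for $y\in\operatorname{supp}p$. It gives $g_y\in\mathbb R^d$ and $c_y\in\mathbb R$ with
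$$L(u,y)\ge\langle g_y,u\rangle+c_y\ \text{ on }C,\qquad \sum_y p_yg_y=0,\qquad \sum_y p_yc_y=G(p),$$
where sums run over $\operatorname{supp}p$.

Let $E=\{v\in V:\sum_y v_yg_y=0\}$. If $v\in E$ and $p\pm v\in\Delta$, then $v$ vanishes outside $\operatorname{supp}p$, and $G(p\pm v)\ge G(p)\pm\sum_y v_yc_y$. Adding these two inequalities and using concavity gives $v\in K(p)$.

(iii) For $v\in K(p)$ and any $u$,
$$R_L(u,p+v)+R_L(u,p-v)=2R_L(u,p).$$
Hence $R_L(u,p+v)\le2R_L(u,p)$. Under indirect elicitation, take $r=\psi(u)$ for a minimizer $u$ at $p$. Under consistency, take a minimizing sequence at $p$ on which the link has a constant value $r$. It is also a minimizing sequence at every point of $p+K(p)$. ∎

## 4 Prediction dimension of consistent convex surrogates

Our first tool moves through a chain of nearby distributions, much as an adversary answers queries one at a time. At each step, the surrogate is forced to distinguish one more direction. If the next move is small enough, it still distinguishes the earlier directions, even though the target may no longer depend on them.

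**Theorem 6.** Let $\mathcal F$ be a set of pairs $(p,W)$, with $p\in\Delta$ and $W$ a subspace of $V$, that contains $(p_0,\{0\})$ for some $p_0$ of full support. Suppose that for every $(p,W)\in\mathcal F$ with $\dim W<m$, and every $r\in\gamma(p)$, there are $v_1,\dots,v_j\in V\setminus W$ such that:

(a) for each $i$, there are $p'$ arbitrarily close to $p$ with $(p',W+\mathbb Rv_i)\in\mathcal F$;

(b) for each $w\in W$, we have $p+t(v_1+\dots+v_j+w)\notin\gamma_r$ for all sufficiently small $t>0$.

Then every convex surrogate that solves $\gamma$ has dimension at least $m$.

*Proof.* Let $L$ solve $\gamma$ in dimension $d$, and put $\delta=\frac12\min_yp_0(y)$. Call $(p,W)\in\mathcal F$ *resolved* if $\min_yp_y>\delta$ and every $v\in K(p)\cap W$ has $\|v\|_\infty<\delta$. The pair $(p_0,\{0\})$ is resolved.

Let $(p,W)$ be resolved with $\dim W<m$. Choose $r$ with $p+K(p)\subseteq\gamma_r$, and take the corresponding $v_1,\dots,v_j$. Suppose that $K(p)$ meets $(W+\mathbb Rv_i)\setminus W$ for every $i$. By symmetry, it then contains vectors $t_i(v_i+w_i)$ with $t_i>0$ and $w_i\in W$. By convexity, it contains $t\sum_i(v_i+w_i)$ for all small $t>0$. This contradicts (b).

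So some $W'=W+\mathbb Rv_i$ satisfies $K(p)\cap W'=K(p)\cap W$. Consider the set of $p'$ for which $K(p')\cap W'$ contains a vector of norm at least $\delta$. It is compact by Lemma 5(i), and it omits $p$. By (a), some pair $(p',W')$ is therefore resolved.

By induction, there is a resolved pair $(p,W)$ with $\dim W=m$. If $d<m$, the subspace $E$ of Lemma 5(ii) meets $W$ in a vector $v$ with $\|v\|_\infty=\delta$. Then $p\pm v\in\Delta$, so $v\in K(p)\cap W$, a contradiction. ∎

The second tool tolerates widely overlapping level sets. Let $\mathcal Y=[k]\times\mathcal Z$ with $k\ge2$. Take two segments of distributions on $\mathcal Z$ with a common midpoint:
$$q_b(x)=\tfrac{1+x}2\,q_b^++\tfrac{1-x}2\,q_b^-\quad(b\in\{\pm\},\ |x|\le1),\qquad q_+(0)=q_-(0).$$
For a distribution $\sigma$ on $[k]$ and $x\in[-1,1]^k$, let $P_b(\sigma,x)$ be the distribution that draws $i\sim\sigma$ and then $z\sim q_b(x_i)$.

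**Theorem 7.** Let $0<\varepsilon\le1$. Suppose that $\gamma(P_+(\sigma,x))$ and $\gamma(P_-(\sigma,x))$ are disjoint whenever $|x_i|>1-\varepsilon$ for all $i\in\operatorname{supp}\sigma$. Then every convex surrogate that solves $\gamma$ has dimension at least
$$\frac{\varepsilon^3k}{512\ln(2k)}.$$

At each $\sigma$, a low-dimensional surrogate can control only a few of the coordinates $x_i$. A fixed-point argument finds a $\sigma$ supported away from the coordinates controlled at that same $\sigma$. The proof is in Appendix A.

## 5 Discrete-valued predictions

We now show that estimating every comparison in advance is optimal.

**Theorem 8.** Let $\gamma$ be computed by a reduced independent tree of size $s$. Every convex surrogate that solves $\gamma$ has dimension at least $s$. In particular,
$$\mathrm{elic}_{\mathrm{cvx}}(\gamma)=\mathrm{cons}_{\mathrm{cvx}}(\gamma)=s.$$

*Proof.* By Proposition 4, only the lower bound remains. We apply Theorem 6 with $m=s$, removing one live leaf at each step.

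*Directions.* The comparisons are linearly independent as functionals on $V$. Indeed, a combination that vanishes on $V$ is a constant function, and its mean under $p_0$ is zero. So for each edge $e$ there is a $v_e\in V$ such that, for all siblings $e',e''$,
$$\langle v_e,\,a_{e'}-a_{e''}\rangle=\mathbf 1\{e''=e\}-\mathbf 1\{e'=e\}.$$
Moving along $v_e$ lowers $e$ relative to its siblings and changes no other difference between siblings.

*The family $\mathcal F$.* For a set $A$ of leaves, an *$A$-edge* is an edge on the path to a leaf of $A$. A *fork* of $A$ is a node with at least two outgoing $A$-edges. Call $A$ *mixed* if below each of its forks there are two leaves of $A$ with different reports.

Let $\mathcal F$ consist of the pairs $(p,W)$ such that:

- $p$ has full support, and its set $A$ of live leaves is mixed;
- $\dim W=s+1-|A|$;
- $\langle w,a_e-a_{e'}\rangle=0$ for all $w\in W$ and all sibling $A$-edges $e,e'$.

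All leaves are live at $p_0$ and the tree is reduced, so $(p_0,\{0\})\in\mathcal F$.

Fix $(p,W)\in\mathcal F$ with $\dim W<s$, so that $|A|\ge2$. At a node on a live path, the maximizing edges are exactly the $A$-edges. Hence, near $p$, a leaf is live if and only if it belongs to $A$ and none of its edges is beaten by a sibling $A$-edge.

For $\ell\in A$, let $\nu(\ell)$ be the lowest fork above $\ell$, and let $e(\ell)$ be the edge from $\nu(\ell)$ toward $\ell$. Then $\ell$ is the only leaf of $A$ below $e(\ell)$.

*Removable leaves.* Call $\ell\in A$ *removable* if $A\setminus\{\ell\}$ is mixed. We have $v_{e(\ell)}\notin W$, and for small $t>0$ the live set at $p+tv_{e(\ell)}$ is $A\setminus\{\ell\}$. The edge $e(\ell)$ is not an edge of that set. So if $\ell$ is removable, then
$$(p+tv_{e(\ell)},\ W+\mathbb Rv_{e(\ell)})\in\mathcal F,$$
and both vectors $\pm v_{e(\ell)}$ satisfy (a).

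*Claim: if $\ell$ is not removable, then every other $A$-edge leaving $\nu(\ell)$ is $e(\ell')$ for a removable leaf $\ell'$.*

Since $\ell$ is not removable, $A\setminus\{\ell\}$ has a fork $\mu$ below which all its leaves carry one report $r'$. As $A$ is mixed, $\ell$ lies below $\mu$ and its report differs from $r'$. Thus $\mu$ is $\nu(\ell)$ or an ancestor of it.

Take another $A$-edge leaving $\nu(\ell)$. All leaves of $A$ below it carry $r'$, so by mixedness there is just one, say $\ell'$. The edge is then $e(\ell')$.

To see that $\ell'$ is removable, it suffices to check the forks $\mu'$ of $A\setminus\{\ell'\}$ that lie above $\ell'$. Such a fork is $\nu(\ell)$ or an ancestor of it, so it lies above $\ell$ and is comparable with $\mu$.

- If $\mu'$ is at or above $\mu$, then two leaves of $A$ with report $r'$ lie below it, and one of them is not $\ell'$.
- If $\mu'$ is below $\mu$, then, being a fork of $A\setminus\{\ell'\}$, it lies above a leaf of $A\setminus\{\ell,\ell'\}$. That leaf carries $r'$.

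In both cases, $A\setminus\{\ell'\}$ has two different reports below $\mu'$. This proves the claim.

*Leaving a level set.* Fix $r\in\gamma(p)$. We form a list of vectors by going through the leaves $\ell\in A$ with report $r$. If $\ell$ is removable, we list $v_{e(\ell)}$. Otherwise, we list $-v_{e(\ell')}$ for every $\ell'$ given by the claim. All listed vectors satisfy (a).

On differences between sibling $A$-edges, raising all the other $A$-edges at $\nu(\ell)$ has the same effect as lowering $e(\ell)$. So the sum of the list, plus any $w\in W$, acts on these differences by lowering each $e(\ell)$ with report $r$ by one unit. Since $A$ is mixed, every fork has an outgoing $A$-edge that is not lowered. After a small step, each lowered edge is therefore beaten, and no leaf with report $r$ is live. This is (b). ∎

**Example: Greedy decoding.** Let $\mathcal Y=\Sigma^T$ with $|\Sigma|=N\ge2$. Greedy decoding starts from the empty string and repeatedly appends a most probable next token.

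**Corollary 9.** Let $\gamma$ report the greedy string, its last token, or any nonconstant function of its last token. Then $\mathrm{elic}_{\mathrm{cvx}}(\gamma)=\mathrm{cons}_{\mathrm{cvx}}(\gamma)=N^T-1$, while the flat bound is at most $T(N-1)$.

*Proof.* Use the prefix tree, and score the edge into a prefix by the indicator of that prefix. The tree is reduced, and all comparisons have mean zero under the uniform distribution. If they all vanish on $v\in V$, then induction from the root shows that $v$ gives mass zero to every prefix, so $v=0$. There are $N^T-1=\dim V$ comparisons, so they are linearly independent. Apply Theorem 8 and Proposition 4. ∎

One bit of the greedy output thus needs as many dimensions as the whole distribution. For $N=2$, the gap attains the limit $s=2^h-1$, so no decision tree has a larger gap between depth and dimension.

The full-support condition in Definition 3 cannot be dropped. Binary search for a median on $[n]$ uses $n-1$ linearly independent comparisons $\mathbf 1\{y\le t\}-\frac12$. They all have mean zero only at $(\delta_1+\delta_n)/2$, and absolute loss solves this problem in one dimension.

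**Example: Decoding with slack.** The hardness of greedy decoding survives a very generous tolerance. Let $\mathcal Y=\{\pm\}^T$ and $0<\tau\le\frac12$. Call a string *$\tau$-likely* if each of its tokens has probability at least $\tau$ given the preceding ones. Let $\gamma^\tau(p)$ be the set of last tokens of $\tau$-likely strings.

The case $\tau=\frac12$ is greedy decoding. In general, the answer is constrained only when all $\tau$-likely strings agree on it. Fixing the probabilities of the prefixes of one such string shows that the flat bound is at most $T$.

**Theorem 10.** Let $m=\lceil(2/\tau)\ln(2/\tau)\rceil$. If $T\ge m+2$, then every convex surrogate that solves $\gamma^\tau$ has dimension at least
$$\frac{\tau^3\,2^{T-m}}{710\,T}.$$
This is $\Omega(2^T/T)$ for fixed $\tau$, and $2^{(1-o(1))T}$ whenever $\tau T/\log T\to\infty$. In contrast, $\mathrm{cons}_{\mathrm{cvx}}(\gamma^\tau)\le1$ when $\tau\le1/(2T)$.

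*Proof.* Put $\kappa=\tau/2$ and $\rho=(1-\kappa)^m\le\kappa$. Identify the first $T-m-1$ tokens with $[k]$, where $k=2^{T-m-1}$, and let $\mathcal Z=\{\pm\}^{m+1}$. Write $\bar c=-c$, and let powers denote repetition. For $b,c\in\{\pm\}$, define $q_b^c$ by the following masses, which sum to one.

| String | Mass |
|---|---|
| $c^m\,b$ | $\rho$ |
| $\bar c^{\,m}\,\bar b$ | $\rho$ |
| $\bar c\,c^m$ | $\kappa-\rho$ |
| $c^{j-1}\,\bar c^{\,m+2-j}$, for $2\le j\le m$ | $\kappa(1-\kappa)^{j-1}$ |

In $q_b^++q_b^-$, the first two rows put mass $\rho$ on each of the four strings $(\pm)^m(\pm)$. The sum therefore does not depend on $b$, and the two segments share their midpoint.

Under $q_b^c$, the prefix $c^j$ has probability $(1-\kappa)^j$ for $0\le j\le m$. Given this prefix, the next token departs from the string $c^mb$ with probability at most $\kappa$. Under $q_b^{\bar c}$, the prefix $c^j$ has probability $\kappa$ for $j=1$ and $\rho$ for $2\le j\le m$. It is thus never more probable than under $q_b^c$.

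Now let $|x|>1-\tau$ and $c=\operatorname{sign}x$. Then $q_b(x)=(1-\lambda)q_b^c+\lambda q_b^{\bar c}$ with $\lambda<\kappa$. Given any prefix $c^j$, the second component has posterior weight at most $\lambda$. The probability of departing from $c^mb$ at the next token is therefore at most $\kappa+\lambda<\tau$. So $c^mb$ is the only $\tau$-likely string under $q_b(x)$.

A $\tau$-likely string under $P_b(\sigma,x)$ must begin with an element of $\operatorname{supp}\sigma$. Hence $\gamma^\tau(P_b(\sigma,x))=\{b\}$ whenever $|x_i|>1-\tau$ on $\operatorname{supp}\sigma$. Theorem 7 with $\varepsilon=\tau$ gives the lower bound, since $1024\ln2<710$.

If $\tau\le1/(2T)$, the strings that are not $\tau$-likely have total probability less than $T\tau\le\frac12$. Any $b$ with $\Pr[Y_T=b]\ge\frac12$ then belongs to $\gamma^\tau(p)$. So squared loss on $Y_T$, with the sign link, is consistent. ∎

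**Giving up a null set.** Call $p$ *tie-free* if exactly one leaf is live. For an independent tree, almost every $p$ is tie-free. If nothing at all is required at the other distributions, then depth suffices. The proof is in Appendix B.

**Theorem 11.** Every decision tree of depth $h$ has a smooth, strongly convex surrogate on $\mathbb R^h$ and a link that are consistent at every tie-free distribution.

This saving rules out any distribution-free regret bound, even over tie-free distributions. To see why, take a reduced independent tree, a surrogate of dimension less than $s$, and any link. By Theorem 8, there are $p$ and $u_j$ with $R_L(u_j,p)\to0$ and $\psi(u_j)=r\notin\gamma(p)$. The set $\gamma_r$ is closed and each $R_L(u_j,\cdot)$ is continuous. So we can choose tie-free $p_j\to p$ that stay a fixed distance from $\gamma_r$ while $R_L(u_j,p_j)\to0$.

## 6 Continuous-valued predictions

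Theorem 6 also improves the flat bound for continuous real-valued statistics, which lie in FFW's Quadrant 4.

**Example: Minimax cost.** Let $c_{ij}(y)$ be the cost of action $i\in[k]$ under criterion $j\in[g]$, and set
$$M(p)=\min_i\max_j\mathbb E_pc_{ij}.$$
The flat bound is at most $k+g-1$: fix all means in an optimal row, and a largest mean in each other row.

**Corollary 12.** Suppose that the $c_{ij}$ together with the constant function are linearly independent, and that all $c_{ij}$ have the same mean under some $p_0$ of full support. Then $\mathrm{elic}_{\mathrm{cvx}}(M)=kg$.

*Proof.* Estimating all $kg$ means gives the upper bound. For the lower bound, choose $v_{ij}\in V$ that raises the mean of $c_{ij}$ by one and fixes the other means. Let
$$A(p)=\{(i,j):\ \mathbb E_pc_{ij}=\max_{j'}\mathbb E_pc_{ij'}=M(p)\}.$$
For each $p$ of full support, put two pairs in $\mathcal F$: the pair $(p,\operatorname{span}\{v_e:e\notin A(p)\})$, and the pair whose subspace is the span of all the $v_e$. Then $(p_0,\{0\})\in\mathcal F$.

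For a pair $(p,W)$ of the first kind, list the vectors $v_e$ with $e\in A(p)$. A small step $t$ along their sum plus any $w\in W$ raises $M$ by $t$, which gives (b).

For (a), fix $e\in A(p)$. If $A(p)=\{e\}$, take $p'=p$. If $e$ shares its row with another element of $A(p)$, take $p'=p-tv_e$. Otherwise, take $p'=p+tv_e$. In the last two cases, $A(p')=A(p)\setminus\{e\}$ for small $t>0$. Theorem 6 now applies with $m=kg$. ∎

## 7 Conclusions and future work

For a decision tree, flats see only the comparisons on one path. With independent comparisons, a consistent convex surrogate needs one dimension for every comparison in the reduced tree. For greedy decoding, an exponential gap remains when the target is a single bit and the decoder has any fixed amount of slack.

Three questions remain. We have no formula for trees that reuse comparisons across branches. For fixed $\tau<\frac12$, Theorem 10 leaves a factor of order $T$ between its lower bound and the trivial upper bound. Finally, the passage from dimension one to dimension $2^{(1-o(1))T}$ is located only between $\tau\approx1/T$ and $\tau\approx(\log T)/T$.

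## Appendix A. Proof of Theorem 7

We first show that a subspace of small codimension nearly contains most sign vectors, outside a fixed small set of coordinates. The idea of reweighting a few coordinates to cap leverage scores is from Cohen et al. (2015). We prove the version we need.

**Lemma 13.** Let $k\ge2$ and $0<\varepsilon\le1$. Let $E\subseteq\mathbb R^k$ be a subspace of codimension $D<\varepsilon^3k/(256\ln(2k))$. Then there is a set $H\subseteq[k]$ with $|H|<\varepsilon k/4$ and the following property. For all but at most a $1/(2k)$ fraction of $\xi\in\{\pm1\}^k$, some $x\in E\cap[-1,1]^k$ satisfies
$$\xi_ix_i\ge1-\varepsilon/2\quad\text{for all }i\notin H.\tag{1}$$

*Proof.* The case $D=0$ is trivial. Otherwise, write $E=\ker B$, where $B$ is a $D\times k$ matrix of rank $D$ with columns $B_i$. Put $\beta=\varepsilon/4$ and $\theta=\beta^2/(4\ln(2k))$. Choose $z\in[\theta,1]^k$ to minimize
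$$\ln\det\Big(\sum_iz_iB_iB_i^\top\Big)-\theta\sum_i\ln z_i.$$
Let $S=\operatorname{diag}(\sqrt{z_i})$, and let $\Pi$ be the orthogonal projection onto the row space of $BS$. The $i$th partial derivative of the objective is $(\Pi_{ii}-\theta)/z_i$.

Set $H=\{i:z_i<1\}$. Optimality gives $\Pi_{ii}\ge\theta$ on $H$. Since $\operatorname{tr}\Pi=D$, we get $|H|\le D/\theta<\varepsilon k/4$. Optimality also gives $\Pi_{ii}\le\theta$ whenever $z_i>\theta$. Therefore $z_i\Pi_{ii}\le\theta$ for every $i$.

For uniform $\xi$, the coordinate $(S\Pi\xi)_i$ is a Rademacher sum whose squared coefficients add up to $z_i\Pi_{ii}$. By Hoeffding's inequality,
$$\Pr\big[\|S\Pi\xi\|_\infty>\beta\big]\le2k\,e^{-\beta^2/(2\theta)}=\frac1{2k}.$$
Outside this event, let $x=S(I-\Pi)\xi/(1+\beta)$. Then $Bx=0$ and $\|x\|_\infty\le1$. For $i\notin H$, we have $\xi_ix_i\ge(1-\beta)/(1+\beta)\ge1-\varepsilon/2$. ∎

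*Proof of Theorem 7.* Suppose that $L$ solves $\gamma$ in dimension $d<\varepsilon^3k/(512\ln(2k))$. Put $p_\sigma=P_+(\sigma,0)=P_-(\sigma,0)$, and define
$$X(\sigma)=\{x\in[-1,1]^k:\ P_b(\sigma,x)-p_\sigma\in K(p_\sigma)\text{ for both }b\}.$$
Each map $x\mapsto P_b(\sigma,x)-p_\sigma$ is linear, and $P_b(\sigma,\pm x)\in\Delta$ for $x$ in the cube. By Lemma 5, $X$ has convex values and a compact graph. Moreover, each $X(\sigma)$ contains the intersection of the cube with a subspace of codimension at most $2d$.

Call $H\subseteq[k]$ *good at $\sigma$* if $|H|<\varepsilon k/4$ and, for all but at most a $1/(2k)$ fraction of $\xi$, some $x\in X(\sigma)$ satisfies (1). By Lemma 13, every $\sigma$ has a good set.

For fixed $H$ and $\xi$, the set of $\sigma$ admitting such an $x$ is closed. Taking finite unions and intersections, each $H$ is good on a closed set of $\sigma$. Hence both correspondences
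$$\Phi(\sigma)=\operatorname{conv}\{\mathbf 1_H:H\text{ is good at }\sigma\},\qquad \Psi(t)=\operatorname*{arg\,min}_{\sigma\in\Delta_{[k]}}\langle\sigma,t\rangle\quad(t\in[0,1]^k)$$
have closed graphs and nonempty convex compact values. Kakutani's fixed-point theorem gives $(\sigma,t)$ with $t\in\Phi(\sigma)$ and $\sigma\in\Psi(t)$. For every $i\in\operatorname{supp}\sigma$,
$$t_i=\min_jt_j\le\frac1k\sum_jt_j<\frac\varepsilon4.$$

By Carathéodory's theorem, $t$ is a convex combination $\sum_{j=1}^{k+1}\lambda_j\mathbf 1_{H_j}$ of indicators of good sets. Since $(k+1)/(2k)<1$, a single $\xi$ works for all the $H_j$. Let $x^j\in X(\sigma)$ be the corresponding vectors, and put $x=\sum_j\lambda_jx^j\in X(\sigma)$. For $i\in\operatorname{supp}\sigma$,
$$\xi_ix_i\ge(1-t_i)(1-\varepsilon/2)-t_i\ge1-\varepsilon/2-2t_i>1-\varepsilon.$$
By hypothesis, $P_+(\sigma,x)$ and $P_-(\sigma,x)$ have no correct report in common. Both lie in $p_\sigma+K(p_\sigma)$, which contradicts Lemma 5(iii). ∎

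## Appendix B. Proof of Theorem 11

*Construction.* Give each internal node $\nu$ the block of $\deg\nu-1$ coordinates of $\mathbb R^h$ that follows its parent's block, with the root's block first. Blocks along one path are disjoint, while different branches reuse coordinates. Identify the block of $\nu$ isometrically with the zero-sum vectors indexed by its outgoing edges, and write $u^\nu$ for this part of $u$. Let $a^\nu(y)$ be the vector of scores at $\nu$, centered to have sum zero.

Let $f(z)=e^{-1/z}$ for $z>0$, and $f(z)=0$ otherwise. For an edge $e$ leaving $\nu$, put
$$g_e(u)=\prod_{e'\ne e}f(u^\nu_e-u^\nu_{e'}),$$
where $e'$ ranges over the siblings of $e$. This smooth function is positive exactly when $e$ is the unique maximizer of $u^\nu$. Let $w_\nu$ be the product of the $g_e$ along the path to $\nu$.

Fix a smooth, compactly supported function $\chi$ equal to one on the unit ball, and define
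$$L(u,y)=\tfrac12\|u\|^2-\eta\,\chi(u)\sum_\nu w_\nu(u)\,\langle u^\nu,a^\nu(y)\rangle.$$
The link walks down the tree, following a maximizer of $u^\nu$ at each node. For small $\eta>0$, every $L(\cdot,y)$ is strongly convex, and the minimizer of every expected loss lies in the open unit ball.

*Stationarity.* Fix $p$ and its minimizer $u$, and put $x^\nu=\mathbb E_pa^\nu$. Call $\nu$ *active* if $w_\nu(u)>0$. The active nodes form a path from the root. At an inactive node, the nonnegative function $w_\nu$ vanishes at $u$, and hence so does its gradient. Only active nodes therefore contribute to the gradient of the expected loss.

Let $\nu$ be active. If $u^\nu$ has several maximizers, then $\nu$ has no active descendant, and stationarity in its block reads $u^\nu=\eta w_\nu(u)x^\nu$. So $x^\nu$ also has several maximizers.

Suppose instead that $u^\nu$ has a unique maximizer $e$, which leads the next entry by $\mu>0$. Stationarity now reads
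$$u^\nu=\eta w_\nu(u)x^\nu+\eta c\,\nabla g_e(u),$$
where the scalar $c$ comes from the active descendants and is bounded uniformly in $p$ and $\eta$. Averaging the two largest entries of $u^\nu$ gives a point of the unit ball, within distance $\mu$ of $u$, at which $\nabla g_e=0$. Since $\nabla g_e$ is Lipschitz on the ball, $\|\nabla g_e(u)\|=O(\mu)$. For $\eta$ small enough, independently of $p$, the last term has norm less than $\mu/2$. Then $e$ is also the unique maximizer of $x^\nu$.

*Consistency.* If $p$ is tie-free, then $x^\nu$ has a unique maximizer at every node of its live path. The root is active. By induction, every internal node of that path is active, and $u^\nu$ has the same unique maximizer as $x^\nu$. The link is therefore correct on a neighborhood of $u$. By strong convexity, every minimizing sequence converges to $u$. ∎
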